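\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}

\begin{document}

\begin{frontmatter}

\title{Optimal Hypothesis Spaces for Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the statistical cost of replacing the deep neural networks of a prescribed architecture by a Banach space. Least squares over the networks themselves learns a network from $m$ samples with squared error $O(\log m/m)$, whatever the input distribution. We prove that no Banach space does as well. For ReLU networks with $s$ inputs and bounded parameters, the best rate that regularized learning in any normed space attains over all input distributions is $m^{-(s+3)/(2s+3)}$, up to a factor $\sqrt{\log m}$, even if an oracle chooses the regularization parameter. The reproducing kernel Banach space of Wang, Xu and Yan attains this rate at every depth. A lower bound $m^{-1/2-O(1/s)}$ holds for all convex penalties. We then show that the loss comes from not knowing the input distribution. If this distribution is known up to a bounded factor, a change of the weight in the reproducing kernel gives an equivalent norm, independent of the data and of $m$, with which regularized learning and minimum norm interpolation attain the error $O(\log^4m/m)$ after an affine normalization of the labels.
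\end{abstract}

\end{frontmatter}

\section{Introduction}

The deep neural networks (DNNs) of a prescribed architecture do not form a vector space, and training them is a nonconvex problem. Much recent theory therefore embeds them in a Banach space and studies regularized learning there. Wang, Xu and Yan \cite{WXY} asked which space is appropriate for deep learning. They proposed the reproducing kernel Banach space (RKBS) whose kernel is the network multiplied by a weight on its parameters, for example a Gaussian weight. In this space they proved existence and representer theorems for regularized learning and for minimum norm interpolation (MNI). Their results do not say how accurate the solutions are. Least squares over the networks recovers a network from $m$ noisy samples with squared error $O(\log m/m)$. Is there a Banach space in which regularized learning does equally well? If not, which Banach space is the best?

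The answer depends on whether the space may depend on the distribution of the inputs. Suppose first that it may not. For ReLU networks with $s$ inputs, Theorem \ref{thm:lower} shows that every normed space fails on some network with bounded parameters and some input distribution. For every value of the regularization parameter, the squared error is at least a constant times $\delta_m/\sqrt{\log m}$, where
\begin{equation}\label{delta}
\delta_m:=m^{-\frac{s+3}{2s+3}}=m^{-\frac12-\frac{3}{4s+6}}.
\end{equation}
A slightly weaker bound holds for every convex penalty. In high dimension, convex regularization thus needs almost the square of the number of samples needed by nonconvex training. Theorem \ref{thm:gauss} shows that the space of \cite{WXY} with the Gaussian weight attains the error $O(\delta_m\sqrt{\log m})$ for every architecture and every input distribution. Up to a logarithm, it is optimal among all normed spaces.

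Suppose next that the input distribution is known up to a bounded factor. Theorem \ref{thm:adapted} shows that the polynomial loss then disappears. For every architecture of finite pseudo-dimension $V$, we construct a weight for which regularized learning and MNI have squared error $O(V\log^4m/m)$, after an affine normalization of the labels. The weight depends neither on the sample nor on its size. The vector space is the same as for the Gaussian weight, and only the norm is replaced by an equivalent one.

Banach spaces for shallow networks were studied in \cite{Bach,PN21,BDRV}, and weighted versions in \cite{DNPS}. Siegel and Xu \cite{SX} found the metric entropy of the shallow unit ball, and Parhi and Nowak \cite{PN23} identified $\delta_m$, up to logarithms, as the minimax rate over that ball. Norm-controlled classes of deep networks were studied in \cite{BK,EW,NN}, where the general complexity bounds lead to squared errors of order $m^{-1/2}$. Minimax lower bounds for such infinite-dimensional balls do not answer our question, since our targets have a fixed number of parameters. Theorem \ref{thm:lower} applies to all these norms at once. It does not apply to nonconvex penalties, such as the representation costs of deep networks studied by Ongie and Parhi \cite{OP}.

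Lower bounds are known for several more special families of methods. A linear estimator is no better on a class than on its convex hull, a fact applied to deep learning in \cite{HS}. This principle fails for convex penalties, as the Lasso shows. Zhang, Wainwright and Jordan \cite{ZWJ} proved a slow rate in sparse regression for coordinate-separable penalties. Bellec \cite{Bellec} gave lower bounds in terms of a given seminorm and design. Celentano and Montanari \cite{CM} exhibited a gap between convex penalties and Bayes estimators for Gaussian designs in the proportional regime. To our knowledge, no polynomial separation between training a network and all convex regularizers was known. On the positive side, optimal regularizers were sought under other criteria in \cite{TGV,LOSC}. The $Q$-aggregation method \cite{DRZ,LR} attains fast rates by a convex program, but its penalty is computed from the sample and is not the norm of a hypothesis space. Further sources of our arguments are credited where they are used.

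The paper has six sections and one appendix. Section \ref{sec:models} describes the learning models. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:gauss} proves the matching upper bound for the Gaussian weight. Section \ref{sec:adapted} constructs the space adapted to the input distribution. Section \ref{sec:conclusion} contains concluding remarks. The appendix states the published results that we use.

\section{Learning with Networks and with Convex Penalties}\label{sec:models}

In this section we fix the notation, following \cite{WXY} in the case of a scalar output.

Fix an input dimension $s\ge1$, a depth $D\ge2$, hidden widths $m_1,\dots,m_{D-1}$, and a continuous activation function $\sigma$ of at most polynomial growth. Put $m_0:=s$ and $m_D:=1$. A DNN is a function
\[
\cN_\theta:=A_D\circ\sigma\circ A_{D-1}\circ\cdots\circ\sigma\circ A_1,
\]
where $A_i:\R^{m_{i-1}}\to\R^{m_i}$ is affine and $\sigma$ acts componentwise. The parameter $\theta$ collects the coefficients of the maps $A_i$ and ranges over a Euclidean space $\Theta$. We write $\cA$ for the set of all these networks and $\cA(R)$ for those with $\|\theta\|_2\le R$. The set $\cA$ is closed under affine transformations of the output. Inputs lie in $\Omega:=[0,1]^s$. We write $\|\cdot\|_\infty$ for the supremum norm on $\Omega$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$ when $Q$ is a probability measure.

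A \emph{weight} is a continuous function $\rho:\Theta\to(0,\infty)$ such that $\rho(\theta)\cN_\theta(x)\to0$ as $\|\theta\|_2\to\infty$, for each $x\in\R^s$. The hypothesis space of \cite{WXY}, which we denote by $\cB_\rho$, consists of the functions
\[
f_\mu:=\int_\Theta\rho(\theta)\cN_\theta\,d\mu(\theta),\qquad\text{with norm}\qquad
\|f\|_{\cB_\rho}:=\inf\{\|\mu\|_{\rm TV}:f_\mu=f\},
\]
where $\mu$ is a finite signed Radon measure. The example given in \cite{WXY} is the Gaussian weight $\rho_0(\theta):=\exp(-\|\theta\|_2^2)$. Every weight below is bounded by a multiple of $\rho_0$. Hence $\theta\mapsto\rho(\theta)\cN_\theta$ is a bounded continuous map into $C(\Omega)$, and the restriction of $f_\mu$ to $\Omega$ is a Bochner integral. For every continuous seminorm $p$ on $C(\Omega)$, we thus have
\begin{equation}\label{basic}
\|\cN_\theta\|_{\cB_\rho}\le\frac1{\rho(\theta)},\qquad
p(f)\le\|f\|_{\cB_\rho}\,\sup_{\theta\in\Theta}\rho(\theta)p(\cN_\theta).
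\end{equation}

The data $(x_j,y_j)$, $1\le j\le m$, are independent copies of a pair $(x,y)\in\Omega\times\R$ with bounded $y$, and $m\ge2$. We denote by $P$ the distribution of $x$, by $P_m$ the empirical distribution of the inputs, and by $f^*(x):=\E[y\mid x]$ the target function. The loss is
\[
\cL(f):=\frac1m\sum_{j=1}^m(f(x_j)-y_j)^2.
\]
Let $V$ be the pseudo-dimension of $\cA$. It is $O(WD\log W)$ for ReLU networks with $W$ parameters \cite{BHLM}, and it is finite for sigmoid networks \cite{KM}. If $|y|\le1$, least squares over $\cA$, truncated to $[-1,1]$, has expected squared error at most
\begin{equation}\label{erm}
2\inf_{a\in\cA}\|a-f^*\|_P^2+CV\frac{\log m}{m}
\end{equation}
for every $P$ \cite[Theorem 11.5]{GKKW}. This is our benchmark.

A \emph{convex penalty} is a convex map $\cJ$ into $[0,\infty]$, not identically infinite, on a vector space of real functions defined at every point of $\Omega$. For $\lambda>0$, the associated regularization problem is
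\begin{equation}\label{reg}
\min_f\{\cL(f)+\lambda\cJ(f)\}.
\end{equation}
The regularized learning model of \cite{WXY} is the case $\cJ=\|\cdot\|_{\cB_\rho}$. The MNI problem minimizes this norm subject to $\cL(f)=0$.

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, independent of the inputs. For a nonempty set $\cG\subset C(\Omega)$ we write
\[
\Rad_m(\cG,P):=\E\sup_{g\in\cG}\frac1m\sum_{j=1}^m\varepsilon_jg(x_j).
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Lower Bounds for All Convex Penalties}\label{sec:lower}

In this section we show that no convex penalty reaches the benchmark \eqref{erm} for all input distributions. The penalty may depend on $m$, and $\lambda$ may depend on the data and on the unknown target.

\begin{theorem}\label{thm:lower}
Suppose that $\sigma$ is the ReLU function and $m_1\ge3$. There are positive constants $R_0$, $c$ and $m_*$, depending only on $s$ and $D$, such that the following holds for every $m\ge m_*$ and every convex penalty $\cJ$.

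(i) There is a distribution of $(x,y)$ with $|y|\le1$, $f^*\in\cA(R_0)$ and $1/4\le f^*\le3/4$ such that, with probability at least $9/10$, every solution $\hat f$ of \eqref{reg}, for every $\lambda>0$, satisfies
\[
\|\hat f-f^*\|_P^2\ge\frac{c}{\sqrt{\log m}}\;m^{-\frac12-\frac3{2s+5}}.
\]

(ii) Suppose that $\cJ$ is even, as every norm and every power of a norm is. Then there is a distribution with $|y|\le1$ and $f^*\in\cA(R_0)$ such that, with probability at least $9/10$, every solution $\hat f$ of \eqref{reg}, for every $\lambda>0$, satisfies
\[
\|\hat f-f^*\|_P^2\ge\frac{c\,\delta_m}{\sqrt{\log m}}.
\]
\end{theorem}

The proof uses two families of networks that live on disjoint sets. We take the most expensive network of either family as the target, and we give its set a small probability. The remaining probability, and all of the noise, go to the other set. A solution that recovers the target pays enough to afford every network of the other family. By convexity it can also afford their convex combinations, and these fit the noise.

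We first construct the two families. The near orthogonality of oscillating ridge functions used here also underlies the entropy lower bounds of \cite{SX}. In this section $c$ and $C$ depend only on $s$.

\begin{lemma}\label{lem:ridge}
Suppose that $\sigma$ is the ReLU function and $m_1\ge3$. Let $k\ge3$ be an integer and $\alpha:=k^{-3/2}$. There are disjoint sets $U_1,U_2\subset\Omega$ with $k^s$ points each, and an index set $I$ with $|I|\le k^C$, with the following property. For $i=1,2$, there are functions $\chi^i$ and $h^i_\iota$, $\iota\in I$, on $\Omega$, and functions $W_x:I\to\R$, $x\in U_i$, such that, with $\av$ denoting the average over $\iota\in I$:

(a) $\chi^i=1$ on $U_i$. Each member $h$ of the indexed family $\cH_i:=\{\pm\alpha\chi^i\}\cup\{\pm h^i_\iota:\iota\in I\}$ vanishes on $U_{3-i}$ and satisfies $\|h\|_\infty\le1/4$ and $\sum_{x\in U_i}h(x)^2\le k^s\alpha^2$. Both $h$ and $h+1/2$ belong to $\cA(R_0)$, where $R_0$ depends only on $s$ and $D$.

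(b) $\av[h^i_\iota(x)^2]\le C\alpha^2$ and $\av[h^i_\iota(x)W_x(\iota)]\ge2\alpha$ for each $x\in U_i$.

(c) $\av\big[(\sum_{x\in U_i}c_xW_x)^2\big]\le C\sum_{x\in U_i}c_x^2$ for all real numbers $c_x$.

(d) $W_x(\iota)^2\le Ck$ and $\sum_{x\in U_i}W_x(\iota)^2\le Ck^s$ for each $\iota\in I$.
\end{lemma}

\begin{proof}
Put $\Delta:=1/(16k)$, $U_1:=\Delta\{1,\dots,k\}^s$ and $U_2:=U_1+e_1/2$. Let
\[
\chi^2(x):=4\sigma(e_1\cdot x-1/4)-4\sigma(e_1\cdot x-1/2),\qquad\chi^1:=1-\chi^2.
\]
Let $\Lambda(z):=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$ be the hat function. Its Fourier transform is positive on $(-2\pi,2\pi)$. We may therefore fix a real Schwartz function $\psi$ such that $\hat\psi$ is supported in $\{1\le|\xi|\le2\}$ and $\int\Lambda\psi=288$. For $\iota=(v,t)$ in the box $[0,1/s]^{s-1}\times[-1/8,1/4]$, set
\[
z_\iota(x):=\frac{(1,v)\cdot x-t}{\Delta},\qquad
h^1_\iota(x):=\Delta\,\Lambda(z_\iota(x)),\qquad
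W_x(\iota):=\sqrt k\,\psi(z_\iota(x)).
\]
The objects for $i=2$ are obtained by translating by $e_1/2$.

For $x\in U_1$ we have $0\le(1,v)\cdot x\le1/8$. Hence $h^1_\iota$ vanishes on $U_1\pm e_1/2$. Along each of the $k^{s-1}$ lines of $U_1$ parallel to $e_1$, the function $z_\iota$ increases in steps of one. This gives the inequalities in (a) and (d). Each $h\in\cH_i$ is a shallow network with at most three neurons and with parameters bounded by an absolute constant. If $D>2$, we pass the positive number $1+h(x)$ through one neuron of each further hidden layer. This proves (a).

We first verify (b) and (c) with $\av$ replaced by the average over the box. Integration in $t$ gives
\[
\av[h^1_\iota(x)^2]\le C\Delta^3\le C\alpha^2,\qquad
\av[h^1_\iota(x)W_x(\iota)]=\tfrac83\Delta^2\sqrt k\int\Lambda\psi=3\alpha.
\]
Let $T(\xi):=\sum_{x\in U_1}c_xe^{\mathrm{i}\,\xi\cdot x/\Delta}$, a trigonometric polynomial on $\R^s$. We extend the integral in $t$ to $\R$ and apply the Plancherel theorem to get
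\[
\av\Big[\Big(\sum_xc_xW_x\Big)^2\Big]\le Ck\Delta\int_{[0,1/s]^{s-1}}\int_{1\le|\xi_1|\le2}|T(\xi_1,\xi_1v)|^2\,d\xi_1\,dv.
\]
The map $(\xi_1,v)\mapsto(\xi_1,\xi_1v)$ is injective on this domain, has Jacobian $|\xi_1|^{s-1}\ge1$, and takes values in $[-\pi,\pi]^s$. Parseval's identity now gives (c).

Finally, the products $(h^1_\iota(x))^2$, $h^1_\iota(x)W_x(\iota)$ and $W_x(\iota)W_{x'}(\iota)$ are $Ck^2$-Lipschitz in $\iota$. Let $I$ be a uniform grid in the box with mesh of order $k^{-s-5}$, fine enough that passing to $I$ changes each of their averages by at most $k^{-s-3}$. This preserves (b). It also preserves (c), since the Gram matrix has $k^s$ rows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We treat both cases together, with the parameters
\[
\begin{array}{lllll}
\text{(i)}&a_0:=1/2,&k:=\lceil m^{3/(4s+10)}\rceil,&N:=\lfloor k^{-2}\sqrt{m/\log m}\rfloor,&\beta:=\sqrt k,\\[3pt]
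\text{(ii)}&a_0:=0,&k:=\lfloor(m/\log m)^{1/(2s+3)}\rfloor,&N:=\lfloor k^s/2\rfloor,&\beta:=1.
\end{array}
\]
Put $\alpha:=k^{-3/2}$ and $r:=\sqrt{N/m}$. In both cases,
\begin{equation}\label{params}
N\to\infty\ \text{ and }\ r/\alpha\to0\ \text{ as }m\to\infty,\qquad
N\beta\sqrt{\log m}\le\alpha\sqrt m.
\end{equation}
Moreover, $r^2$ is at least a constant times the claimed lower bound. It thus suffices to prove that $\|\hat f-f^*\|_P\ge cr$. We shall choose three constants $\eta_1,\eta_2,\eta_3\in(0,1/16]$, in this order and depending only on $s$. The constants $C$ do not depend on them. We set $\gamma:=\eta_3r/\alpha$ and assume that $m$ is large.

\emph{Step 1: the target.} We use the objects of Lemma \ref{lem:ridge}. Let $Q$ be the uniform distribution on $U:=U_1\cup U_2$, and define
\[
J_i:=\max_{h\in\cH_i}\ \inf\{\cJ(f):\|f-a_0-h\|_Q\le\eta_1\alpha\},\qquad i=1,2.
\]
The lemma is symmetric in $i$, so we may assume that $J_1\le J_2$. Let $h^*\in\cH_2$ attain $J_2$, and put $f^*:=a_0+h^*$. Then $f^*=a_0$ on $U_1$, and
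\begin{equation}\label{cost}
\|f-f^*\|_Q\le\eta_1\alpha\quad\Longrightarrow\quad\cJ(f)\ge J_2\ge J_1.
\end{equation}
If $J_2=\infty$, we take $P:=Q$ and $y:=f^*(x)$. Every solution then has error at least $\eta_1\alpha\ge\eta_1r$, and we are done. We assume from now on that $J_2<\infty$, and we drop the superscript $1$.

For each $h\in\cH_1$, choose a minimizing sequence for the infimum above. Along a subsequence, its restrictions to $U$ converge to a vector
\[
u_h=a_0+h+e_h\in\R^U,\qquad\|e_h\|_Q\le\eta_1\alpha.
\]
In case (ii) we can and do arrange that $u_{-h}=-u_h$. Let $u$ be any convex combination of the vectors $u_h$. We compare a solution $\hat f$ with the same convex combination of the minimizing sequences and pass to the limit. If all inputs lie in $U$, this gives
\begin{equation}\label{compare}
\cL(\hat f)+\lambda\cJ(\hat f)\le\cL(u)+\lambda J_1.
\end{equation}

\emph{Step 2: a family of convex combinations.} For $x\in U_1$, put
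\[
e(x)^2:=\av\big[e_{h_\iota}(x)^2+e_{-h_\iota}(x)^2\big]+e_{\alpha\chi}(x)^2+e_{-\alpha\chi}(x)^2.
\]
The sum of these numbers is at most $8k^s\eta_1^2\alpha^2$. Hence $G:=\{x\in U_1:e(x)\le4\eta_1\alpha\}$ has at least $k^s/2$ points. Define
\[
\phi_\iota:=\tfrac12(u_{h_\iota}-u_{-h_\iota}),\qquad
M_{xx'}:=\av[\phi_\iota(x)W_{x'}(\iota)],\quad x,x'\in G.
\]
For $x\in G$ we have $\av[(\phi_\iota(x)-h_\iota(x))^2]\le(4\eta_1\alpha)^2$. We fix $\eta_1$ so small that Lemma \ref{lem:ridge}(b), (c) and the dual form of (c) give
\begin{equation}\label{matrix}
M_{xx}\ge\alpha,\qquad\sum_{x'\in G}M_{xx'}^2\le C\,\av[\phi_\iota(x)^2]\le C\alpha^2,\qquad x\in G.
\end{equation}

For $t\in[-1,1]$, let
\[
\bar u_t:=\tfrac14\av[u_{h_\iota}+u_{-h_\iota}]+\tfrac{1+t}4u_{\alpha\chi}+\tfrac{1-t}4u_{-\alpha\chi}.
\]
We claim that there are $t$ and a set $S\subset G$ of $N$ points such that
\begin{equation}\label{center}
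|\bar u_t(x)-a_0|\le\gamma\alpha=\eta_3r,\qquad x\in S.
\end{equation}
In case (ii) this is clear, because $\bar u_0=0$. In case (i), each $x\in G$ satisfies $|\bar u_t(x)-a_0-t\alpha/2|\le\alpha/4$ for all $t$. The affine function $t\mapsto\bar u_t(x)-a_0$ therefore has a zero in $[-1,1]$ and slope between $0$ and $\alpha$. So \eqref{center} holds at $x$ for all $t$ in an interval of length at least $\gamma$. By averaging, for some $t$ it holds at no fewer than $\gamma k^s/4$ points of $G$. Since $k^{2s+5}\ge m^{3/2}$, we have
\[
(\gamma k^s)^2=\eta_3^2N\,\frac{k^{2s+3}}m\ge\eta_3^2N\,\frac{\sqrt m}{k^2}\ge\eta_3^2N^2\sqrt{\log m}\ge16N^2
\]
for large $m$. This proves the claim. We fix such $t$ and $S$, and restrict $M$ to $S\times S$.

For every $w:I\to[-1,1]$, the vector
\begin{equation}\label{competitor}
u:=\bar u_t+\tfrac12\av[w(\iota)\phi_\iota]
\end{equation}
is a convex combination of the $u_h$, in which $u_{\pm h_\iota}$ has the coefficient $(1\pm w(\iota))/(4|I|)$. In particular, $\|u-f^*\|_Q\le3\alpha$ by Lemma \ref{lem:ridge}(a).

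\emph{Step 3: the distribution.} Let $Q_S$ be the uniform distribution on $S$, and take
\[
P:=(1-\gamma^2)Q_S+\gamma^2Q,\qquad y_j:=f^*(x_j)+\tfrac14\varepsilon_j\mathbf 1_S(x_j).
\]
For $x\in S$, let $n_x$ be the number of inputs equal to $x$, and let $\zeta_x:=\sum_{j:x_j=x}\varepsilon_j$. Then
\begin{equation}\label{excess}
\cL(f)-\cL(f^*)=\|f-f^*\|_{P_m}^2-\frac1{2m}\sum_{x\in S}\zeta_x(f(x)-a_0).
\end{equation}
Let $w$ be the truncation to $[-1,1]$ of the function $\frac{2\eta_2N}{\alpha m}\sum_{x\in S}\zeta_xW_x$, and define $u$ by \eqref{competitor}. We claim that the following inequalities hold together with probability at least $9/10$:
\begin{gather}
\frac m{2N}\le n_x\le\frac{2m}N\quad(x\in S),\qquad
\max_{\iota\in I}\Big|\sum_{x\in S}\zeta_xW_x(\iota)\Big|\le C\beta\sqrt{m\log m},\label{ev1}\\
\zeta^\top M\zeta\ge m\alpha/4,\qquad\|\zeta\|_2^2\le Cm,\qquad\|M\zeta\|_2^2\le Cm\alpha^2,\label{ev2}\\
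\frac1m\sum_{j:x_j\notin S}(u(x_j)-f^*(x_j))^2\le C\eta_3^2r^2.\label{ev3}
\end{gather}

Since $m/N\ge\sqrt m$ and $\gamma\to0$, the Chernoff bound gives the inequalities for $n_x$ with probability tending to one. We condition on inputs that satisfy them. Lemma \ref{lem:ridge}(d) gives $\sum_{x\in S}n_xW_x(\iota)^2\le C\beta^2m$ in both cases. Hoeffding's inequality and a union bound over $I$ then give the rest of \eqref{ev1} with probability tending to one. By \eqref{matrix}, the quadratic form $\zeta^\top M\zeta$ in the signs has mean $\sum_xn_xM_{xx}\ge m\alpha/2$ and variance at most
\[
2\sum_{x,x'}n_xn_{x'}M_{xx'}^2\le Cm^2\alpha^2/N.
\]
So the first inequality in \eqref{ev2} also holds with probability tending to one. The conditional means of $\|\zeta\|_2^2$ and $\|M\zeta\|_2^2$ are at most $m$ and $Cm\alpha^2$.

For \eqref{ev3}, we condition instead on the indices of the inputs that fall in $S$, on their positions, and on their signs. These determine $u$. The other inputs are then uniform on $U\setminus S$, which contains at least half of $U$. Their expected number is at most $\gamma^2m$. Hence the left side of \eqref{ev3} has expectation at most $18\gamma^2\alpha^2=18\eta_3^2r^2$. Three applications of Markov's inequality, each with failure probability $1/40$, complete the proof of the claim.

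\emph{Step 4: every solution is inaccurate.} Assume \eqref{ev1}--\eqref{ev3}. By \eqref{params} and \eqref{ev1}, the function truncated in the definition of $w$ is bounded by $C\eta_2$. For small $\eta_2$ the truncation has no effect, and so
\[
u=\bar u_t+g\ \text{ on }S,\qquad\text{where}\quad g:=\frac{\eta_2N}{\alpha m}M\zeta.
\]
From \eqref{ev2} we obtain, for every $v\in\R^S$,
\[
\frac1{2m}\sum_{x\in S}\zeta_xg(x)\ge\frac{\eta_2r^2}8,\qquad
\|g\|_{Q_S}^2\le C\eta_2^2r^2,\qquad
\Big|\frac1m\sum_{x\in S}\zeta_xv(x)\Big|\le Cr\|v\|_{Q_S}.
\]
We insert these bounds, \eqref{center} and \eqref{ev3} into \eqref{excess}, and use $P_m\le2Q_S$ on $S$. This gives
\begin{equation}\label{gain}
\cL(u)-\cL(f^*)\le(C\eta_2^2+C\eta_3-\eta_2/8)\,r^2.
\end{equation}

Suppose that, for some $\lambda>0$, a solution satisfies $\|\hat f-f^*\|_P\le\eta_1\eta_3r$. Since $P\ge\gamma^2Q$, we have $\|\hat f-f^*\|_Q\le\eta_1\alpha$. Thus \eqref{cost} and \eqref{compare} imply $\cL(\hat f)\le\cL(u)$. On the other hand, $P\ge Q_S/2$, and so \eqref{excess} gives
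\[
\cL(\hat f)-\cL(f^*)\ge-Cr\|\hat f-f^*\|_{Q_S}\ge-C\eta_3r^2.
\]
This contradicts \eqref{gain} if first $\eta_2$ and then $\eta_3$ are chosen small enough. Hence every solution, for every $\lambda>0$, has error greater than $\eta_1\eta_3r$.
\end{proof}

\section{Optimality of the Gaussian Weight}\label{sec:gauss}

In this section we show that $\cB_{\rho_0}$ attains the bound of Theorem \ref{thm:lower}(ii) up to a factor $\log m$. We begin with a localization argument of a standard kind \cite{BBM,LM}, which is also used in the next section.

\begin{lemma}\label{lem:local}
Let $|y|\le b$, $a\in\cB_\rho$ and $\lambda,r>0$, and put
\begin{equation}\label{localset}
\cG:=\{f-a:\ f\in\cB_\rho,\ \|f\|_{\cB_\rho}\le\|a\|_{\cB_\rho}+r^2/\lambda,\ \|f-a\|_P\le r\}.
\end{equation}
Suppose that $a$ and all members of $\cG$ are bounded by $B$ on $\Omega$, and that

(a) $\|a-f^*\|_P\le r/8$;

(b) $\lambda(\|a\|_{\cB_\rho}-\|a+g\|_{\cB_\rho})\le r^2/4$ for all $g\in\cG$;

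(c) $(b+B)\,\Rad_m(\cG,P)\le r^2/64$.

\noindent Then, with probability at least $1-\exp(-cmr^2/(b+B)^2)$ for an absolute constant $c$, we have $\|f-a\|_P\le r$ for every $f\in\cB_\rho$ such that
\begin{equation}\label{better}
\cL(f)+\lambda\|f\|_{\cB_\rho}\le\cL(a)+\lambda\|a\|_{\cB_\rho}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the supremum over $g\in\cG$ of $\E[\cL(a+g)-\cL(a)]-(\cL(a+g)-\cL(a))$. The map $z\mapsto(a(x)+z-y)^2-(a(x)-y)^2$ vanishes at zero and is $4(b+B)$-Lipschitz on $[-B,B]$. Fact A1 of the appendix and (c) give $\E Z\le r^2/8$. Fact A2, with $\ell=cmr^2/(b+B)^2$, then gives $Z<r^2/2$ with the stated probability.

Suppose that $Z<r^2/2$, and that $f$ satisfies \eqref{better} while $f-a\notin\cG$. By convexity, the segment from $a$ to $f$ contains a point $a+g$ that satisfies \eqref{better}, with $g\in\cG$ and with equality in one of the two constraints in \eqref{localset}. By \eqref{better} and (a),
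\[
\|g\|_P^2+\lambda(\|a+g\|_{\cB_\rho}-\|a\|_{\cB_\rho})\le2\|a-f^*\|_P\|g\|_P+Z<\tfrac34r^2.
\]
If $\|g\|_P=r$, the left side is at least $3r^2/4$ by (b). If the other constraint is an equality, it is at least $r^2$. Both cases are impossible.
\end{proof}

The next lemma uses polynomial partitioning to approximate the kernel by a linear space under an arbitrary input distribution.

\begin{lemma}\label{lem:width}
Let $\sigma$ be the ReLU function. For every probability measure $Q$ on $\Omega$ and every integer $k\ge1$, there is a subspace $E$ of $L^2(Q)$ with $\dim E\le Ck^s$ such that
\[
\inf_{v\in E}\|\rho_0(\theta)\cN_\theta-v\|_Q\le Ck^{-3/2}\quad\text{for all }\theta\in\Theta.
\]
The constant $C$ depends only on the architecture.
\end{lemma}

\begin{proof}
The functions $F:=\rho_0(\theta)\cN_\theta$ are $C$-Lipschitz on $\R^s$, uniformly in $\theta$. Each is a continuous selection from at most $C$ affine functions, one for each activation pattern. Hence there are at most $C$ hyperplanes, depending on $\theta$, such that $F$ is affine on every connected set that avoids them.

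Let $z$ be uniform on $[0,k^{-3/2}]^s$ and independent of $x\sim Q$. The distribution $Q'$ of $x+z$ has a density and is supported in $[0,2]^s$. Fact A4 gives a polynomial of degree at most $k$ whose zero set divides $\R^s$ into open sets $O_l$ with $Q'(O_l)\le Ck^{-s}$. Multiply this polynomial by the affine functions $e_i\cdot x-j/k$, $1\le i\le s$, $0\le j\le2k$. We call the connected components of the complement of the new zero set cells. By Fact A4 there are at most $Ck^s$ cells. Each cell lies in one $O_l$, and each cell that meets $[0,2]^s$ has diameter at most $\sqrt s/k$.

A hyperplane meets at most $Ck^{s-1}$ of the sets $O_l$, by the bound of Fact A4 for components within the hyperplane. So the cells on which $F$ is not affine have total $Q'$-measure at most $C/k$. On each of them that meets $[0,2]^s$, $F$ is within $C/k$ of a constant. Thus $F$ is within $Ck^{-3/2}$ in $L^2(Q')$ of a function $v'$ that is affine on every cell. Let $E$ consist of the functions $x\mapsto\E_zv'(x+z)$ for all such cellwise affine $v'$. The lemma follows from Jensen's inequality and the bound $|F(x+z)-F(x)|\le Ck^{-3/2}$.
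\end{proof}

\begin{theorem}\label{thm:gauss}
Let $\sigma$ be the ReLU function and $K\ge1$. There is a constant $C_0$, depending only on the architecture and $K$, with the following property. Suppose that $|y|\le1$ and $\|f^*\|_{\cB_{\rho_0}}\le K$, while $P$ is arbitrary. Let $\cJ=\|\cdot\|_{\cB_{\rho_0}}$ and $\lambda=C_0\delta_m\sqrt{\log m}$. Then, with probability at least $1-1/m$, every solution $\hat f$ of \eqref{reg} satisfies
\[
\|\hat f-f^*\|_P^2\le4KC_0\,\delta_m\sqrt{\log m}.
\]
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:local} with $a=f^*$ and $r^2=4K\lambda$. Conditions (a) and (b) are immediate. Every $g\in\cG$ has norm at most $6K$ in $\cB_{\rho_0}$, so \eqref{basic} provides a bound $B$ that does not depend on $C_0$.

To verify (c), let $k:=\lceil m^{1/(2s+3)}\rceil$. Then $k^s/m\le C\delta_m$ and $k^{-3/2}m^{-1/2}\le\delta_m$. We condition on the inputs and identify functions with their values in $\R^m$, equipped with the inner product $\langle v,v'\rangle:=m^{-1}\sum_jv_jv'_j$. Let $\Pi$ be the orthogonal projection onto the space of Lemma \ref{lem:width} for $Q=P_m$. For $g\in\cG$, \eqref{basic} gives
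\[
\langle\varepsilon,g\rangle\le\langle\Pi\varepsilon,\Pi\varepsilon\rangle^{1/2}\|g\|_{P_m}
+6K\sup_\theta|\langle\varepsilon,(1-\Pi)\rho_0(\theta)\cN_\theta\rangle|.
\]
We have $\E_\varepsilon\langle\Pi\varepsilon,\Pi\varepsilon\rangle\le C\delta_m$. The map $\theta\mapsto\rho_0(\theta)\cN_\theta\in C(\Omega)$ is Lipschitz and rapidly decreasing, so its range has a $1/m$-net with at most $m^C$ elements. By Lemma \ref{lem:width} and Hoeffding's maximal inequality, the last supremum has mean at most
\[
Ck^{-3/2}\sqrt{\log m/m}+1/m\le C\delta_m\sqrt{\log m}.
\]
Write $\Rad:=\Rad_m(\cG,P)$. Fact A1 gives $\E\sup_{g\in\cG}\|g\|_{P_m}^2\le r^2+4B\Rad$. Therefore
\[
\Rad\le C\sqrt{\delta_m}\,(r^2+4B\Rad)^{1/2}+C\delta_m\sqrt{\log m},
\]
and hence $\Rad\le C(r\sqrt{\delta_m}+\delta_m\sqrt{\log m})$. Condition (c) follows if $C_0$ is large. Since $m\delta_m=m^{s/(2s+3)}$, the failure probability is then at most $1/m$ after a further increase of $C_0$.
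\end{proof}

By \eqref{basic}, every network in $\cA(R)$ has norm at most $e^{R^2}$ in $\cB_{\rho_0}$. Theorems \ref{thm:lower} and \ref{thm:gauss} thus determine the best exponent over all normed spaces, for every ReLU architecture with $m_1\ge3$ and every $R\ge R_0$. It equals $(s+3)/(2s+3)$.

\section{Hypothesis Space Adapted to the Input Distribution}\label{sec:adapted}

In this section we recover the benchmark \eqref{erm}, up to logarithms, by changing the weight. The activation function is again general, and we assume only that $V<\infty$.

Fix a reference probability measure $P_0$ on $\Omega$, such as the Lebesgue measure, and numbers $R>0$ and $\kappa\ge1$. We compare the solutions with the networks in
\[
\cA(R,\kappa):=\{a\in\cA(R):\|a\|_\infty\le1,\ \|a\|_{P_0}\ge1/\kappa\}.
\]
The lower bound on $\|a\|_{P_0}$ is a normalization. Indeed, if $\|a\|_\infty\le1$, the change of labels $y\mapsto(y+2)/3$ turns $a\in\cA(R)$ into a member of $\cA(R+1,3)$. We put
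\[
\omega_m:=(\log m)^2\sqrt{V/m}.
\]

\begin{theorem}\label{thm:adapted}
There is a weight $\rho$, depending only on the architecture, $\sigma$, $P_0$, $R$ and $\kappa$, and there are constants $C_0$ and $C$, depending only on $\kappa$, with the following properties.

(i) $\cB_\rho=\cB_{\rho_0}$, with equivalent norms.

(ii) Let $m\ge2$, $b\ge1$, $|y|\le b$ and $\kappa^{-1}P_0\le P\le\kappa P_0$. Let $a\in\cA(R,\kappa)$ and
\[
\max\{C_0b\,\omega_m,\ \|a-f^*\|_P^2\}\le\lambda\le1.
\]
Then, with probability at least $1-m^{-V}$, every $f\in\cB_\rho$ that satisfies \eqref{better} obeys
\[
\|f-f^*\|_P^2\le C\big(\|a-f^*\|_P^2+\lambda^2\big).
\]
In particular, this holds for every solution of \eqref{reg} with $\cJ=\|\cdot\|_{\cB_\rho}$.
\end{theorem}

A norm is known to give fast rates at points where its ball has a sharp corner \cite{CRPW,LM}. We need such corners at all networks and for all sample sizes at once. The starting point is the next lemma. Its proof follows the variational approach to Minkowski-type problems, as in \cite{AHA,HXZ}, but it needs no density.

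\begin{lemma}\label{lem:balance}
Let $Z$ be a random vector in $[-1,1]^L$ with the same distribution as $-Z$. There is $h\in[0,1]^L$ such that, for every $i\le L$ and every $\eta\in(0,1]$,
\[
\Pr\big(|Z_l|\le h_l\text{ for all }l,\text{ and }Z_i\ge h_i-\eta\big)\ge\frac\eta{4L}.
\]
\end{lemma}

\begin{proof}
Let $K(h)$ be the event that $|Z_l|\le h_l$ for all $l$. The function
\[
\Phi(h):=\Pr K(h)-\frac1{2L}\sum_{l=1}^Lh_l
\]
is upper semicontinuous on $[0,1]^L$, so it has a maximizer $h$. Since $\Phi(1,\dots,1)=1/2$, we have $\Pr K(h)\ge1/2$. If $h_i\le\eta$, the event in the lemma contains $K(h)\cap\{Z_i\ge0\}$, which has probability at least $1/4$. Otherwise, the inequality $\Phi(h-\eta e_i)\le\Phi(h)$ says that $K(h)\cap\{|Z_i|>h_i-\eta\}$ has probability at least $\eta/(2L)$. By symmetry, $Z_i$ is positive on half of this event.
\end{proof}

Let $\cF\subset C(\Omega)$ consist of the networks with $\|a\|_\infty\le1$. For a finite positive Borel measure $\nu$ on $\cF$, we write $\bar\nu:=\int_\cF f\,d\nu(f)$. The next proposition treats one sample size. Its proof turns the rare events of Lemma \ref{lem:balance} into bounds in expectation.

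\begin{proposition}\label{prop:scale}
There are absolute constants $C_1$ and $C$ with the following property. Let $n\ge2$ and $\tau:=\sqrt{V\log_2n/n}$. There is a seminorm $H$ on $L^2(P_0)$ with $H\le C_1\tau\|\cdot\|_{P_0}$ such that, for all $a\in\cF$, $u,r\ge0$ and $B\ge1$, the set
\[
\cG:=\Big\{\bar\nu-a:\ \nu(\cF)\le B,\ \int H\,d\nu\le H(a)+u,\ \|\bar\nu-a\|_{P_0}\le r\Big\}
\]
satisfies $\Rad_n(\cG,P_0)\le2u+C\tau r+CB\tau^2$.
\end{proposition}

\begin{proof}
If $\tau>1$, we take $H=0$. Suppose that $\tau\le1$. Let $x_1,\dots,x_n$ be drawn from $P_0$, and put $Z(f):=n^{-1}\sum_j\varepsilon_jf(x_j)$. Since $\tau\ge n^{-1/2}$, Fact A3 gives a $\tau$-net $f_1,\dots,f_L\in\cF$ in $L^2(P_0)$ with $\log L\le Cn\tau^2$. It also gives
\begin{equation}\label{modulus}
\E\sup\{Z(f-f'):f,f'\in\cF,\ \|f-f'\|_{P_0}\le\tau\}\le C\tau^2.
\end{equation}

Let $h$ be given by Lemma \ref{lem:balance} for the vector $(Z(f_l))_{l\le L}$. For $v\in\R^L$, write $F_v:=\sum_lv_lf_l$ and $|v|_h:=\sum_lh_l|v_l|$. Fix $i\le L$. The lemma, with $\eta=\tau^2$, provides an event of probability at least $\tau^2/(4L)\ge\exp(-Cn\tau^2)$ on which
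\begin{equation}\label{rare}
Z(F_v-f_i)\le|v|_h-h_i+\tau^2\quad\text{for all }v\in\R^L.
\end{equation}
Let $T$ be any nonempty set of vectors $v$ that satisfy
\[
|v|_h-h_i\le u',\qquad\|F_v-f_i\|_{P_0}\le r',\qquad\|v\|_1\le B',
\]
where $u'$ may be negative. We apply the second inequality of Fact A2 to $\sup_{v\in T}Z(F_v-f_i)$, with $\ell$ a large multiple of $n\tau^2$. Its failure probability is smaller than the probability of \eqref{rare}, so both hold for some outcome. Hence, for an absolute constant $C_1$,
\begin{equation}\label{corner}
\E\sup_{v\in T}Z(F_v-f_i)\le2u'+2C_1\tau r'+2C_1(1+B')\tau^2.
\end{equation}
If $T$ is a single point, the left side is zero. Therefore
\begin{equation}\label{slope}
h_i\le|v|_h+C_1\tau\|F_v-f_i\|_{P_0}+C_1(1+\|v\|_1)\tau^2\quad\text{for all }v\in\R^L.
\end{equation}

We now define
\[
H(f):=\inf_{v\in\R^L}\big\{|v|_h+C_1\tau^2\|v\|_1+C_1\tau\|f-F_v\|_{P_0}\big\}.
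\]
This is a seminorm, and the choice $v=0$ shows that $H\le C_1\tau\|\cdot\|_{P_0}$. The choice $v=e_i$ and \eqref{slope} show that $|H(f_i)-h_i|\le C_1\tau^2$. For $f\in\cF$, let $i(f)$ be the first index with $\|f-f_{i(f)}\|_{P_0}\le\tau$. Then $|H(f)-h_{i(f)}|\le2C_1\tau^2$.

Let $\nu$ be as in the definition of $\cG$. Put $i:=i(a)$ and $v_l:=\nu\{f:i(f)=l\}$. Then $\|v\|_1\le B$ and
\[
|v|_h-h_i\le u+2C_1(B+1)\tau^2,\qquad\|F_v-f_i\|_{P_0}\le r+(B+1)\tau.
\]
Moreover, $Z(\bar\nu-a)-Z(F_v-f_i)$ is at most $B+1$ times the supremum in \eqref{modulus}. The proposition follows from \eqref{modulus} and \eqref{corner}.
\end{proof}

These seminorms are all dominated by the norm of $L^2(P_0)$. We can therefore add them over all dyadic sample sizes and retain the corners that each of them creates.

\begin{proof}[Proof of Theorem \ref{thm:adapted}]
Let $H_k$ and $\tau_k=\sqrt{Vk2^{-k}}$ be given by Proposition \ref{prop:scale} for $n=2^k$. On $C(\Omega)$ define
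\[
q(f):=\|f\|_{P_0}+\sum_{k\ge1}\frac{H_k(f)}{3C_1k^{3/2}\tau_k},\qquad
p(f):=\max\{q(f),\ \|f\|_\infty/\kappa\}.
\]
Since $\sum_kk^{-3/2}<3$, we have $\|f\|_{P_0}\le q(f)\le2\|f\|_{P_0}$. The weight is
\begin{equation}\label{weight}
\rho(\theta):=\frac1{\max\big\{p(\cN_\theta),\ \kappa^{-1}\exp(\|\theta\|_2^2-R^2)\big\}}.
\end{equation}
It is continuous. Since $p(\cN_\theta)\le2\|\cN_\theta\|_\infty$ grows at most polynomially, $\rho/\rho_0$ is constant outside a compact set. Hence $\rho$ is a weight, and (i) holds.

By \eqref{basic}, $p(f)\le\|f\|_{\cB_\rho}$ for all $f\in\cB_\rho$. Suppose that $a=\cN_\theta\in\cA(R,\kappa)$ with $\|\theta\|_2\le R$. Then $q(a)\ge1/\kappa$, so $p(a)=q(a)=1/\rho(\theta)$. Consequently,
\begin{equation}\label{exact}
\|a\|_{\cB_\rho}=q(a)\le2,\qquad q(f)\le\|f\|_{\cB_\rho},\qquad\|f\|_\infty\le\kappa\|f\|_{\cB_\rho}.
\end{equation}

To prove (ii), we apply Lemma \ref{lem:local} with
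\[
r:=8\big(\|a-f^*\|_P+\sqrt\kappa\,\lambda\big),\qquad u:=r^2/\lambda.
\]
For $C_0\ge1$, the assumptions on $\lambda$ give $\omega_m\le\lambda\le r\le u\le256\kappa$. By \eqref{exact}, the bound $B$ in that lemma depends only on $\kappa$. Condition (a) is clear. Condition (b) holds because, for $g\in\cG$,
\[
\|a\|_{\cB_\rho}-\|a+g\|_{\cB_\rho}\le q(a)-q(a+g)\le2\sqrt\kappa\,r\le\frac{r^2}{4\lambda}.
\]

It remains to verify (c). Let $f-a\in\cG$, and write $f=f_\mu$ with $\|\mu\|_{\rm TV}\le q(a)+2u$. On the set where $\|\cN_\theta\|_\infty>0$, consider the map
\[
\theta\mapsto\frac{d\mu}{d|\mu|}(\theta)\,\frac{\cN_\theta}{\|\cN_\theta\|_\infty}\in\cF.
\]
Let $\nu$ be the image under this map of the measure $\rho(\theta)\|\cN_\theta\|_\infty\,d|\mu|(\theta)$. Then $\bar\nu=f$ on $\Omega$. Since $\rho(\theta)p(\cN_\theta)\le1$, we have
\[
\int q\,d\nu\le q(a)+2u,\qquad\nu(\cF)\le\kappa(2+2u)\le C.
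\]
Choose $k$ with $2\kappa m\le n:=2^k<4\kappa m$. Let $q_k$ be the seminorm obtained from $q$ by deleting the term that contains $H_k$. By convexity,
\[
\int q_k\,d\nu\ge q_k(f)\ge q_k(a)-2\sqrt\kappa\,r.
\]
Subtracting this from the bound for $\int q\,d\nu$, we obtain
\[
\int H_k\,d\nu-H_k(a)\le3C_1k^{3/2}\tau_k\,(2u+2\sqrt\kappa\,r)\le C\omega_mu.
\]
Proposition \ref{prop:scale} now gives
\[
\Rad_n(\cG,P_0)\le C(\omega_mu+\omega_mr+\omega_m^2)\le C\omega_mu.
\]

We transfer this bound to $P$. Since $P\le\kappa P_0$, the measure $P_0$ is a mixture in which $P$ has the coefficient $1/\kappa$. Among $n$ draws from $P_0$, the number that come from this component is binomial with mean at least $2m$. It is therefore at least $m$ with probability at least $1/2$. By Jensen's inequality, deleting terms from a Rademacher sum does not increase its expected supremum, which is always nonnegative. It follows that $m\Rad_m(\cG,P)\le2n\Rad_n(\cG,P_0)$, and hence
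\[
(b+B)\,\Rad_m(\cG,P)\le Cb\,\omega_m\frac{r^2}\lambda\le\frac C{C_0}r^2.
\]
This is (c) when $C_0$ is large. Since $r\ge C_0b\,\omega_m$, the failure probability in Lemma \ref{lem:local} is also at most $m^{-V}$ when $C_0$ is large. The lemma gives $\|f-a\|_P\le r$, and (ii) follows from the triangle inequality.
\end{proof}

We state the consequence for the two learning models of \cite{WXY}.

\begin{corollary}\label{cor:two}
Let $\rho$ be the weight \eqref{weight}. Suppose that $|y|\le1$, $\kappa^{-1}P_0\le P\le\kappa P_0$, $f^*\in\cA(R,\kappa)$ and $\lambda:=C_0\omega_m\le1$. Then, with probability at least $1-m^{-V}$, every solution $\hat f$ of the regularization problem in $\cB_\rho$ satisfies
\[
\|\hat f-f^*\|_P^2\le C\,\frac{V\log^4m}m,
\]
where $C$ depends only on $\kappa$. If $y=f^*(x)$, the same holds for every solution of the MNI problem in $\cB_\rho$.
\end{corollary}

\begin{proof}
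In both cases $\hat f$ satisfies \eqref{better} with $a=f^*$.
\end{proof}

Theorem \ref{thm:lower}(i) and Corollary \ref{cor:two} apply to the same targets, namely the ReLU networks in $\cA(R_0)$ with values in $[1/4,3/4]$. For every input distribution, some norm learns all of them at the rate $\log^4m/m$. For every norm, some input distribution makes it polynomially slower on one of them.

Theorem \ref{thm:adapted} also covers targets that are not networks. The choice $\lambda=\max\{C_0b\,\omega_m,\|a-f^*\|_P^2\}$ gives the same balance of approximation error and pseudo-dimension as \eqref{erm}, up to constants and logarithms. Since the constants do not depend on the architecture or on $R$, both may grow with $m$. This balance is the basis of the known rates of deep learning for compositional functions \cite{KL}.

\section{Concluding Remarks}\label{sec:conclusion}

We have compared learning over a set of DNNs with learning in a Banach space that contains it. The findings are as follows.
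\begin{description}
\item[1. Every fixed convex penalty has a polynomial cost.] If the penalty is chosen without knowledge of the inputs, a ReLU network with three active neurons in its first layer already forces a squared error $m^{-1/2-O(1/s)}$. No choice of the regularization parameter avoids this.
\item[2. The space of Wang, Xu and Yan is optimal among normed spaces.] Over all input distributions, the best exponent is $(s+3)/(2s+3)$, and the Gaussian weight attains it at every depth.
\item[3. Knowledge of the input distribution removes the cost.] One equivalent norm on the same space gives nearly parametric rates for all sample sizes. The existence and representer theorems of \cite{WXY} remain available, since only the weight has changed.
\end{description}

Three limitations should be noted. For penalties that are not even, and for targets bounded away from zero, the exponents in Theorems \ref{thm:lower}(i) and \ref{thm:gauss} do not match, although both tend to $1/2$ as $s\to\infty$. The distributions in Theorem \ref{thm:lower} are finitely supported and depend on $m$ and on the penalty. Finally, the weight \eqref{weight} is defined through nets of exponential size, and we make no claim about the cost of computing it.

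\appendix
\section{Results from Empirical Processes and Real Algebraic Geometry}

This appendix states the published results used above. Function classes are nonempty and separable in the supremum norm, and $X_1,\dots,X_n$ are independent and identically distributed.

\medskip\noindent{\bf A1. Symmetrization and contraction} \cite[Chapters 4 and 6]{LT}. For a uniformly bounded class $\cG$,
\[
\E\sup_{g\in\cG}\ \pm\sum_j\big(g(X_j)-\E g(X_j)\big)\le2\,\E\sup_{g\in\cG}\sum_j\varepsilon_jg(X_j)
\]
for either choice of sign. If $T\subset\R^n$ is bounded and the functions $\varphi_j$ are $K$-Lipschitz, then $\E\sup_{t\in T}\sum_j\varepsilon_j\varphi_j(t_j)\le K\,\E\sup_{t\in T}\sum_j\varepsilon_jt_j$.

\medskip\noindent{\bf A2. Talagrand's inequality} \cite[Theorems 1.1 and 1.2]{KR}. Suppose that the functions in $\cG$ have mean zero, variance at most $r^2$ and absolute value at most $B$. Let $Z:=\sup_{g\in\cG}n^{-1}\sum_jg(X_j)$. Then, for $t>0$ and either sign,
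\[
\Pr\big(\pm(Z-\E Z)\ge t\big)\le\exp\Big(-\frac{nt^2}{2r^2+4B\,\E Z+3Bt}\Big).
\]
Consequently, for an absolute constant $C$ and every $\ell>0$, each of the inequalities
\[
Z\le2\,\E Z+C\Big(r\sqrt{\frac\ell n}+\frac{B\ell}n\Big),\qquad
\E Z\le2Z+C\Big(r\sqrt{\frac\ell n}+\frac{B\ell}n\Big)
\]
holds with probability at least $1-e^{-\ell}$.

\medskip\noindent{\bf A3. Classes of finite pseudo-dimension.} Let $\cF$ be bounded by one and have pseudo-dimension at most $V$, where $V\ge1$. For every probability measure $Q$ and $0<\tau\le1$, it has a $\tau$-net in $L^2(Q)$ with at most $(C/\tau)^{2V}$ elements \cite[Theorem 2.6.7]{VW}. If $X_j\sim Q$, the maximal inequality \cite[Proposition 2.1]{GG}, applied to the class of differences, gives
\[
\E\sup_{\substack{f,f'\in\cF\\ \|f-f'\|_Q\le\tau}}\frac1n\sum_j\varepsilon_j(f-f')(X_j)
\le C\Big(\tau\sqrt{\frac{V\log(C/\tau)}n}+\frac{V\log(C/\tau)}n\Big).
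\]
Here $C$ is an absolute constant.

\medskip\noindent{\bf A4. Polynomial partitioning.} Let $Q$ be a probability measure on $\R^s$ with a density, and let $k\ge1$. There is a nonzero polynomial of degree at most $k$ such that the complement of its zero set is a union of disjoint open sets, each of measure at most $C_sk^{-s}$. This is the continuous form of the Guth--Katz theorem given in \cite{Guth}. Moreover, the complement of the zero set of a polynomial of degree at most $k$ on $\R^d$ has at most $C_dk^d$ connected components \cite{Warren}.

\end{document}
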